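# UNIVERSAL AGGREGATION AT THE OPTIMAL RATE OF EACH DICTIONARY

Claude

*Autonomous unpublished manuscript*

*Abstract.* This paper considers aggregation of $M$ fixed functions in Gaussian regression. Known universal aggregates handle a prescribed list of sets of weights, at rates that are optimal for the least favorable dictionary. We prove that, for every dictionary, one aggregate handles all permutation invariant convex sets of weights, each at the rate that is optimal for that set and that dictionary. The oracle inequalities have leading constant one and adapt to the degree of misspecification. The additional price for universality is of order $\sigma^2(\log M)/n$, the rate of model selection aggregation, and this order cannot be reduced. The aggregate is a least squares estimator with a single convex penalty, and no condition is placed on the dictionary. The main step shows that convex penalization attains the minimax regret over an arbitrary convex set. The penalty is constructed by optimal transport and is not claimed to be efficiently computable.

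*Key words and phrases.* Aggregation, convex penalty, minimax regret, optimal transport, oracle inequalities.

## 1. Introduction

Suppose that we observe

$$Y_i=f(x_i)+W_i,\qquad i=1,\dots,n,\tag{1.1}$$

at fixed design points, with Gaussian errors of variance $\sigma^2$. We are given functions $f_1,\dots,f_M$, called the dictionary, for instance estimators computed from another sample. Write $\mathsf f_\lambda=\sum_j\lambda_jf_j$ and $\|g\|_n^2=n^{-1}\sum_ig^2(x_i)$. Aggregation over a set of weights $H\subset\mathbb R^M$ asks for an estimator $\tilde f$ such that, for all $f$,

$$\mathbb E_f\|\tilde f-f\|_n^2\le\inf_{\lambda\in H}\|\mathsf f_\lambda-f\|_n^2+\text{remainder}.\tag{1.2}$$

Nemirovski [17] and Tsybakov [23] studied model selection (MS), convex (C) and linear (L) aggregation, in which $H$ consists of the basis vectors, the simplex and the whole space, respectively. Bunea, Tsybakov and Wegkamp [4] added subset selection (S), with $H$ the set $\Lambda^{M,D}$ of $D$-sparse vectors, and asked whether one procedure can serve for all these problems. Their BIC-type aggregate attains the four optimal rates, with a factor $1+\varepsilon$ in front of the infimum. Their convex, $\ell_1$-penalized aggregate attains them up to logarithms, under a condition on the Gram matrix.

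Leading constant one was obtained by Rigollet and Tsybakov [21], and in deviation in [2, 10]. The $\ell_q$-balls with $q\le1$ were added to the list in [10, 25]. See [19] for recent work on affine estimators.

These results have two limitations. First, the sets $H$ are listed in advance. Second, optimality means that the remainder cannot be improved for *some* dictionary, possibly of a given rank. The dictionary is known to the statistician, however, and competing estimators tend to be far from orthogonal. The natural benchmark is the smallest remainder $\psi(H)$ in (1.2) for the dictionary at hand.

We remove both limitations for convex sets of weights. A dictionary is an unordered list, so we consider sets $H$ that are invariant under permutations of the coordinates. Our main result, Theorem 4.1, provides for every dictionary one estimator such that

$$\mathbb E_f\|\tilde f-f\|_n^2\le\inf_{\lambda\in H}\|\mathsf f_\lambda-f\|_n^2+C\Big\{\psi(H)+\frac{\sigma^2\log M}{n}\Big\}\tag{1.3}$$

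for all $f$ and **all** such convex sets $H$, where $C$ is an absolute constant. When $f$ is close to the model, $\psi(H)$ can be replaced by a smaller quantity, which becomes the minimax risk in the well-specified case. The same estimator attains the (MS) and (S) rates of [4]. The term $\sigma^2(\log M)/n$ is necessary. In this sense, not knowing which aggregation problem to solve costs as much as the cheapest of the classical problems.

The estimator in (1.3) is a least squares estimator with a convex penalty. This may be unexpected. Least squares over a convex set can miss the minimax rate [7]. The Lasso needs conditions on the design to attain fast rates [3], and no coordinate-separable convex penalty attains them for all designs [27]. Convex penalties can also fall short of the Bayes risk [6].

Two further lines of work are close to ours. Neykov [18] determined the minimax risk over a convex set in terms of local entropy. That result concerns one well-specified model, whereas the remainder in (1.2) can be of larger order than the minimax risk, as shown for random design in [20]. For orthonormal dictionaries, empirical Bayes methods such as [13] adapt to broad classes of permutation invariant models.

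The proofs use Caffarelli's contraction theorem [5]. The comparison of Jacobians in Section A.3 is modeled on the transport arguments of McCann [15] and Talagrand [22]. The counting argument in Lemma B.4 is in the spirit of Ruzsa's covering lemma. The reduction of symmetric norms to few coefficient profiles is familiar in theoretical computer science; see [1].

Section 2 gives the definitions. Section 3 treats one convex set of weights, with no invariance. Section 4 contains the universal result and Section 5 the lower bounds. The proofs are in the two appendices.

## 2. Notation and assumptions

We make one assumption.

**Assumption (A1).** The errors $W_i$ are independent $N(0,\sigma^2)$ variables, and $\sigma>0$ is known.

The functions $f,f_1,\dots,f_M$, with $M\ge2$, are arbitrary, and we identify them with their vectors of values at the design points. The letter $C$ denotes absolute constants, which may change from line to line.

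For a nonempty $H\subset\mathbb R^M$, put $d_H(f)=\inf_{\lambda\in H}\|\mathsf f_\lambda-f\|_n$. Following [20], define for $\Delta\in[0,\infty]$

$$\psi(H,\Delta)=\inf_{T_n}\ \sup_{f:\,d_H(f)\le\Delta}\big\{\mathbb E_f\|T_n-f\|_n^2-d_H^2(f)\big\}.\tag{2.1}$$

The infimum is over all estimators, which may depend on the dictionary, $H$, $\Delta$ and $\sigma$. Thus $\psi(H,0)$ is the minimax risk over the closure of the model. The minimax regret $\psi(H)=\psi(H,\infty)$ is the best remainder in (1.2). Unlike in [4], the supremum is not restricted to uniformly bounded functions.

A *convex penalty* is a proper, lower semicontinuous, convex function $\mathrm{pen}:\mathbb R^M\to(-\infty,\infty]$. The corresponding aggregate is

$$\tilde f=\mathsf f_{\hat\lambda},\qquad\hat\lambda\in\arg\min_{\lambda\in\mathbb R^M}\Big\{\frac1n\sum_{i=1}^n\{Y_i-\mathsf f_\lambda(x_i)\}^2+\mathrm{pen}(\lambda)\Big\}.\tag{2.2}$$

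Our penalties do not depend on the responses. For all of them a minimizer exists and the fitted vector is unique.

We call $H$ *symmetric* if it is invariant under permutations of the coordinates. Invariance under changes of sign is not required. Symmetric convex sets include:

- the space $\mathbb R^M$, the positive orthant and the hyperplane $\sum_j\lambda_j=1$;
- the simplex, with or without upper and lower bounds on the weights or a lower bound on their entropy;
- all balls of $\ell_q$ ($q\ge1$), sorted $\ell_1$ and Orlicz norms;
- all intersections and Minkowski sums of such sets.

## 3. Optimal aggregation over a convex set of weights

We start with a single set $H$. The following theorem says that restricting attention to the procedures (2.2) costs only a constant factor in the remainder, and nothing in the leading constant.

**Theorem 3.1.** *Assume* (A1). *For every dictionary and every nonempty convex set $H\subset\mathbb R^M$, there is a convex penalty such that the aggregate* (2.2) *satisfies, for all $f$ and all $\lambda\in H$,*

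$$\mathbb E_f\|\tilde f-f\|_n^2\le\|\mathsf f_\lambda-f\|_n^2+C\Big\{\psi\big(H,\|\mathsf f_\lambda-f\|_n\big)+\frac{\sigma^2}{n}\Big\}.\tag{3.1}$$

The proof is in Appendix A.

**Remark 1.** One estimator thus attains the minimax risk, the minimax regret and all the intermediate rates (2.1). The proof never evaluates these rates. It turns the existence of some estimator with small regret into two inequalities for the differences of elements of the model (Lemma B.4), and builds the penalty from them.

**Remark 2.** The vector $\hat\lambda$ need not belong to $H$. The aggregate is the sum of an estimator of the best approximation in the model and a correction in the direction of the misspecification. The correction recovers the cross term that an estimator with values in the model loses when $f$ lies outside it.

## 4. Universal aggregation with one convex penalty

We now state the main result.

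**Theorem 4.1.** *Assume* (A1). *For every dictionary there is a convex penalty, depending only on $\sigma$ and the values $f_j(x_i)$, such that the aggregate* (2.2) *has the following properties for all $f$.*

(i) *For every symmetric convex set $H\subset\mathbb R^M$ and every $\lambda\in H$,*

$$\mathbb E_f\|\tilde f-f\|_n^2\le\|\mathsf f_\lambda-f\|_n^2+C\Big\{\psi\big(H,\|\mathsf f_\lambda-f\|_n\big)+\frac{\sigma^2\log M}{n}\Big\}.\tag{4.1}$$

(ii) *For every $1\le D\le M$, with $d$ the dimension of the span of the dictionary,*

$$\mathbb E_f\|\tilde f-f\|_n^2\le\inf_{\lambda\in\Lambda^{M,D}}\|\mathsf f_\lambda-f\|_n^2+\frac{C\sigma^2}{n}\min\Big\{D\log\frac{eM}{D},\ d\Big\}.\tag{4.2}$$

The proof is in Appendix A.

**Corollary 4.2.** *The aggregate of Theorem 4.1 satisfies* (1.3) *for every symmetric convex set $H$. For every such set it also satisfies*

$$\sup_{f\in\{\mathsf f_\lambda:\lambda\in H\}}\mathbb E_f\|\tilde f-f\|_n^2\le C\Big\{\psi(H,0)+\frac{\sigma^2\log M}{n}\Big\}.$$

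**Proof.** In (4.1), bound $\psi(H,\cdot)$ by $\psi(H)$ and minimize over $\lambda$. For the second claim, take $f=\mathsf f_\lambda$. □

**Remark 3.** Part (ii) contains the (MS), (S) and (L) rates of [4]. For a bounded dictionary, the Maurey argument in [4, Lemma B.1] then gives the (C) rate. Hence a convex penalty attains all four rates, with leading constant one and without Assumption (A3) of [4].

**Remark 4.** Part (i) does not follow from sparsity oracle inequalities such as those of [2, 4, 10, 21], even for an orthonormal dictionary. Choose units in which the data are $N(f,I_M)$, $M\ge3$, and the loss is the squared Euclidean norm. Let the model be the Euclidean ball of radius $r\in[1,\sqrt M]$.

At $|f|=t$, the James–Stein estimator has risk at most $4+t^2-t^4/(M+t^2)$; see [24, Chapter 3]. Subtracting $(t-r)_+^2$ and maximizing over $t$ shows that the remainder in (1.3) is at most $Cr^{4/3}M^{1/3}$.

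On the other hand, at $f=(1,\dots,1)$ every $D$-sparse vector has squared error at least $M-D$. A bound that charges at least one unit for each nonzero coefficient is therefore at least $M$, which exceeds the oracle error $(\sqrt M-r)^2$ by at least $r\sqrt M$. For $r=1$ the two remainders are of order $M^{1/3}$ and $M^{1/2}$.

**Remark 5.** The sets $\Lambda^{M,D}$ are not convex, and (4.2) gives their worst-case rates rather than $\psi(\Lambda^{M,D})$. The latter can be included if one gives up the form (2.2). Add and subtract independent $N(0,\sigma^2)$ noise to obtain two independent samples of variance $2\sigma^2$. On the first, compute $\tilde f$ and, for each $D$, an estimator with nearly minimax regret over $\Lambda^{M,D}$. On the second, mix these $M+1$ functions with exponential weights, at a cost of $8\sigma^2\log(M+1)/n$ [11]. By (A.1) below, the result satisfies (1.3) for all symmetric convex sets and all the sets $\Lambda^{M,D}$.

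**Remark 6.** The penalty is obtained by a minimax and compactness argument, and we give no efficient way of evaluating it. Computational lower bounds for sparse regression, such as [26], suggest that there is none in general.

## 5. Lower bounds

By definition, no estimator can improve on the term $\psi$ in (4.1), apart from the constant. The next theorem concerns the other term. It shows that $\log M$ cannot be replaced by $o(\log M)$, however large the constant in front of $\psi(H)$.

**Theorem 5.1.** *For every $C_0\ge1$ there are $c>0$ and $M_0$ with the following property. If $M\ge M_0$, $n\ge\log M$ and the design points are distinct, then there is a dictionary such that, for every estimator $T_n$, some symmetric convex set $H$ and some $f\in\{\mathsf f_\lambda:\lambda\in H\}$ satisfy*

$$\mathbb E_f\|T_n-f\|_n^2\ge C_0\,\psi(H)+c\,\frac{\sigma^2\log M}{n}.$$

The proof is in Appendix A.

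Neither hypothesis on $H$ can be dropped from Theorem 4.1(i). Without symmetry, every singleton is allowed and has $\psi=0$. Without convexity, take an orthonormal dictionary and let $\lambda$ range over a large cube on which its coordinates are very far apart. The orbit $H$ of each such $\lambda$ has $\psi(H,0)\le\sigma^2/n$, while the minimax risk over the cube is of order $\sigma^2M/n$.

## APPENDIX A: PROOFS

### A.1. Preliminaries

Let $F$ be the $n\times M$ matrix with entries $f_j(x_i)/\sigma$. We divide the data by $\sigma$ and use the Euclidean norm $|\cdot|$, so that risks are multiplied by $n/\sigma^2$.

For Theorems 3.1 and 4.1 we may project $f$ and the data onto the range of $F$, which we identify with $\mathbb R^d$, $1\le d\le M$. (The case $d=0$ is trivial.) Indeed, projection does not change the excess risk of an estimator with values in the range. It does not increase $|F\lambda-f|$ or the quantities (2.1).

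Let $Z$ be a standard normal vector in $\mathbb R^d$, with law $\gamma$ and density $g$. For $K\subset\mathbb R^d$ and a noise level $\tau>0$, put

$$R_T(f;\tau)=\mathbb E|T(f+\tau Z)-f|^2,\qquad\rho_\Delta(K;\tau)=\inf_T\sup_{\operatorname{dist}(f,K)\le\Delta}\{R_T(f;\tau)-\operatorname{dist}^2(f,K)\}.$$

We omit $\tau$ when it equals one. Clearly $0\le\rho_\Delta(K;\tau)\le d\tau^2$. This quantity is translation invariant and nondecreasing in $K$ and $\Delta$. It is nondecreasing in $\tau$, because noise can be added. Also $\rho_{b\Delta}(bK;b\tau)=b^2\rho_\Delta(K;\tau)$. Hence

$$\rho_{\Delta'}(K';\tau')\le b^2\rho_\Delta(K;\tau)\quad\text{if }K'\text{ lies in a translate of }bK,\ \Delta'\le b\Delta,\ \tau'\le b\tau.\tag{A.1}$$

A convex set $K$ lies in a translate of $bK$ for every $b\ge1$.

A *proximal map* is a map of the form

$$T(y)=\arg\min_x\{|y-x|^2/2+\varphi(x)\},$$

with $\varphi$ proper, lower semicontinuous and convex. It is the aggregate (2.2) for $\mathrm{pen}(\lambda)=2\sigma^2\varphi(F\lambda)/n$. By Moreau [16], $T$ is proximal if and only if it is 1-Lipschitz and is the gradient of a convex function $\Psi$. In that case $I-T$ is also proximal, and

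$$|T(y)-T(x)|^2\le\langle T(y)-T(x),y-x\rangle,\tag{A.2}$$

$$\tfrac12|T(y)-T(x)|^2\le\Psi(y)-\Psi(x)-\langle T(x),y-x\rangle\le\tfrac12|y-x|^2.\tag{A.3}$$

The characterization shows that averages and locally uniform limits of proximal maps are proximal.

### A.2. A proximal map for one convex set

The subspace $V$ in the next statement will account for the mean of the weights.

**Proposition A.1.** *Let $K\subset\mathbb R^d$ be closed and convex, and let $V$ be a subspace of dimension at most one such that $K+V$ is closed. Let $u\ge1$ and $\Delta\in[0,\infty]$. Suppose that $\rho_{\Delta'}(K';\tau)\le\tau^2u$ for all polytopes $K'\subset K$ and all finite $\Delta'\le\Delta$. Then there is a proximal map $T$ such that*

$$R_T(f;\tau)\le\operatorname{dist}^2(f,K+V)+C\tau^2u\qquad\text{whenever }\operatorname{dist}(f,K+V)\le\Delta.$$

**Proof.** By scaling, let $\tau=1$, and put $r=64\sqrt u$. By Lemma B.1, it suffices to prove the bound on average over a finitely supported prior on the admissible $f$. Let $f$ follow such a prior, independently of $Z$. Write $f=\theta+v$, where $\theta$ is the projection of $f$ onto $K+V$. Then

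$$\langle v,x-\theta\rangle\le0\qquad\text{for all }x\in K+V.\tag{A.4}$$

Let $\Gamma$ be the convex hull of the values of $\theta$, and choose a polytope $K'\subset K$ with $\Gamma\subset K'+V$. We shall apply Lemma B.4 to $K'$, with $\max|v|$ in place of $\Delta$.

*Step 1: a map for $\theta$.* Let $\theta'$ follow any finitely supported prior $\pi$ on $\Gamma$. The map $T^\pi=I-U$ of Lemma B.2 takes values in $\Gamma$. Its error

$$T^\pi(\theta'+Z)-\theta'=Z-U(\theta'+Z)$$

is a difference of two standard normal vectors and belongs to $K'-K'+V$. By Lemma B.4(a), its Bayes risk is at most $Cr^2$. Lemma B.1 now gives a proximal map $T_1$, with values in $\Gamma$, whose risk is at most $Cr^2$ at every point of $\Gamma$. Put

$$w=\theta-T_1(\theta+Z),\qquad\ell=\langle v,w\rangle.$$

By (A.4), $\ell\ge0$.

*Step 2: a map for $v$.* Let $S=\nabla\Psi$ be the map of Lemma B.2 for the law of $v$. Put

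$$s=|S(v+Z)|,\qquad s_0=|S(Z)|,\qquad\omega^2=\mathbb Es^2.$$

The vector $Z_1=v+Z-S(v+Z)$ is standard normal. The left inequality in (A.3), with $y=v+Z$ and $x=Z_1$, gives $\Psi(v+Z)-\Psi(Z_1)\ge s^2/2+|S(Z_1)|^2/2$. Therefore

$$\mathbb E\Psi(v+Z)-\mathbb E\Psi(Z)\ge\omega^2/2+\mathbb Es_0^2/2.\tag{A.5}$$

The vector $\bar w=\mathbb E(w\mid f)$ belongs to the closed convex set $K'-K'+V$ and has norm at most $Cr$. Since $\mathbb E\ell=\mathbb E\langle v,\bar w\rangle$, Lemma B.4(b) applied to $(v,\bar w/C)$ gives $\mathbb E\ell\le Cr(r+\omega)$. With $\beta=|w|+\sqrt\ell$, we conclude that

$$\mathbb E\beta^2\le Cr(r+\omega).\tag{A.6}$$

*Step 3: combining the maps.* Fix $\varepsilon\in(0,1/2]$. For each $y$, the equations

$$x_1=T_1(y-x_2),\qquad x_2=\varepsilon S(y-x_1)$$

have a unique solution, by the contraction principle. Set $T(y)=x_1+x_2$.

This map is proximal. To see this, let $\varphi_1$ and $\varphi_2$ be the penalties of $T_1$ and $\varepsilon S$. The residual $z=y-x_1-x_2$ lies in $\partial\varphi_1(x_1)\cap\partial\varphi_2(x_2)$. Thus $y-z\in\partial(\varphi_1^*+\varphi_2^*)(z)$, so $I-T$ is the proximal map of $\varphi_1^*+\varphi_2^*$.

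*Step 4: the excess risk.* Take $y=f+Z$ and write $a=x_1-\theta$, $b=x_2$. Then

$$|T(y)-f|^2-|v|^2=|a+b|^2-2\langle v,a\rangle-2\langle v,b\rangle.\tag{A.7}$$

Inequality (A.2) for $T_1$, at the points $\theta+Z+v-b$ and $\theta+Z$, gives

$$|a+w|^2\le\langle v,a\rangle+\ell+|b|\,|a+w|.$$

By (A.4), $\langle v,a\rangle\le0$. Hence

$$|a|\le\beta+|b|,\qquad-\langle v,a\rangle\le\ell+|b|^2/4.\tag{A.8}$$

Since $b=\varepsilon S(v+Z-a)$, we have $|b|\le\varepsilon(s+|a|)$. Together with (A.8), this gives

$$|b|\le2\varepsilon(s+\beta),\qquad|a|\le2\beta+2\varepsilon s.\tag{A.9}$$

Next, by convexity of $\Psi$ and (A.3),

$$\begin{aligned}\langle v,b\rangle/\varepsilon&\ge\Psi(v+Z-a)-\Psi(Z-a)\\&\ge\Psi(v+Z)-\Psi(Z)-(s+s_0)|a|-|a|^2/2\\&\ge\Psi(v+Z)-\Psi(Z)-s^2/4-s_0^2/2-2|a|^2.\end{aligned}$$

In view of (A.5), $\mathbb E\langle v,b\rangle\ge\varepsilon(\omega^2/4-2\mathbb E|a|^2)$. Inserting this bound, (A.8) and (A.9) into (A.7), we obtain

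$$\mathbb E|T(f+Z)-f|^2-\mathbb E|v|^2\le C_1(\mathbb E\beta^2+\varepsilon^2\omega^2)-\varepsilon\omega^2/2,$$

where $C_1\ge1$ is an absolute constant that does not depend on $\varepsilon$. Take $\varepsilon=1/(4C_1)$. By (A.6), the right side is at most $Cr(r+\omega)-\varepsilon\omega^2/4$, and hence at most $Cr^2$. □

### A.3. Merging proximal maps

Finitely many proximal maps can be replaced by one, with leading constant one, if their risks are evaluated at twice the noise level.

**Proposition A.2.** *Let $T_j$ be finitely many proximal maps, and let $w_j>0$ satisfy $\sum_jw_j\le1$. There is a proximal map $T$ such that*

$$R_T(f)\le\min_j\{R_{T_j}(f;2)+4\log(1/w_j)\}\qquad\text{for all }f\in\mathbb R^d.$$

**Proof.** The maps $\bar T_j(y)=\mathbb ET_j(y+\sqrt3Z)$ are smooth and proximal. Fix $f$, and let $e_k$ be the component of $z\mapsto T_j(f+2z)-f$ in the $k$th Hermite chaos. By Mehler's formula, $\bar T_j(f+z)-f=\sum_{k\ge0}2^{-k}e_k(z)$. With $\|\cdot\|$ the Frobenius norm, it follows that

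$$R_{\bar T_j}(f)+3\mathbb E\|\nabla\bar T_j(f+Z)\|^2=\sum_k(1+3k)4^{-k}\,\mathbb E|e_k(Z)|^2\le R_{T_j}(f;2).\tag{A.10}$$

Now fix a finitely supported prior $\pi$. Let $p$, $U$, $A=\nabla U$ and $T=I-U$ be as in Lemma B.2. Put $G_j=I-\bar T_j$ and $B_j=\nabla G_j$, so that $0\preceq B_j\preceq I$.

The map $\Phi_j=(U+G_j)/2$ has a symmetric positive definite Jacobian. It is therefore injective, and $\int g(\Phi_j)\det\nabla\Phi_j\le1$. Recall that $p=g(U)\det A$. The inequality $|\Phi_j|^2\le(|U|^2+|G_j|^2)/2$ and Lemma B.3 give

$$\log\frac{g(\Phi_j)\det\nabla\Phi_j}{p}\ge\eta_j:=\frac{|U|^2-|G_j|^2}4+\frac{\operatorname{tr}(B_j-A)}2-(\log2)\|I-B_j\|^2.$$

Hence $\int e^{\eta_j}p\le1$.

For fixed $f$, evaluate all these functions at $f+Z$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}(B_j-A)=\mathbb E\langle Z,G_j-U\rangle$. Moreover, $Z-U$ and $Z-G_j$ are the errors of $T$ and $\bar T_j$. Completing the squares, and using (A.10) and $4\log2\le3$, we find

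$$4\,\mathbb E\eta_j(f+Z)=R_T(f)-R_{\bar T_j}(f)-4(\log2)\,\mathbb E\|\nabla\bar T_j(f+Z)\|^2\ge R_T(f)-R_{T_j}(f;2).$$

Finally, let $f\sim\pi$, and let $J=J(f)$ attain the minimum in the proposition. By Jensen's inequality,

$$\mathbb E\{\eta_J(f+Z)+\log w_J\}\le\log\sum_jw_j\int e^{\eta_j}p\le0.$$

The last two displays prove the required bound on average over $\pi$. Lemma B.1 completes the proof. □

### A.4. Proof of Theorem 3.1

Let $K$ be the closure of $FH$. For each integer $0\le j\le\lceil\log_2(4d)\rceil$ with $\rho_0(K;2)\le2^j$, put

$$\Delta_j=\sup\{\Delta<\infty:\rho_\Delta(K;2)\le2^j\}.$$

By (A.1), $\rho_\Delta(K;2)\le4\rho_{\Delta/2}(K;2)\le4\cdot2^j$ for all finite $\Delta\le\Delta_j$. Let $T_j$ be given by Proposition A.1 with $V=\{0\}$, $\tau=2$, $u=2^j$ and $\Delta=\Delta_j$. Merge these maps by Proposition A.2, with $w_j=2^{-j-1}$.

Given $f$ and $\lambda\in H$, put $\delta=|F\lambda-f|$. Let $j\ge0$ be minimal with $\rho_\delta(K;2)\le2^j$. Then $\delta\le\Delta_j$, and $2^j\le1+8\rho_\delta(K)$ by (A.1). The merged map has risk at most

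$$\delta^2+C2^j+4(j+1)\log2\le\delta^2+C\{\rho_\delta(K)+1\}.$$

This is (3.1). □

### A.5. Proof of Theorem 4.1

Let $\Pi(\lambda)$ be the convex hull of all permutations of $\lambda$. Let $\mathbf 1=(1,\dots,1)$, and let $V$ be the span of $F\mathbf 1$. Let $\Pi_1,\dots,\Pi_N$, with $\log N\le C\log M$, be the polytopes of Lemma B.5. Each contains the origin in its relative interior.

*The family of maps.* Consider all triples $(k,\Delta,j)$ with

$$1\le k\le N,\qquad\Delta\in\{0,1,2,4,\dots,2^{\lceil\log_2(2\sqrt M)\rceil}\},\qquad0\le j\le\lceil\log_2(4M)\rceil.$$

Let $K_{k,\Delta,j}$ be the closure of the union of the nested sets $aF\Pi_k$, over those $a\ge0$ for which $\rho_\Delta(aF\Pi_k;2)\le2^j$.

If these values of $a$ have a finite supremum $a^*$, then $K_{k,\Delta,j}$ is the polytope $a^*F\Pi_k$. Comparing it with $(a^*/2)F\Pi_k$ through (A.1) gives $\rho_\Delta(K_{k,\Delta,j};2)\le4\cdot2^j$. Otherwise $K_{k,\Delta,j}$ is a subspace, and every polytope in it lies in one of the nested sets.

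In both cases $K_{k,\Delta,j}+V$ is closed, and Proposition A.1 applies with $\tau=2$ and $u=2^j$. Call the resulting map $T_{k,\Delta,j}$.

Apply Proposition A.2 to the following maps:

- the maps $T_{k,\Delta,j}$, with equal weights adding up to $1/4$;
- the identity of $\mathbb R^d$, with weight $1/4$;
- for each $J\subset\{1,\dots,M\}$, the orthogonal projection onto the span of the columns of $F$ indexed by $J$, with weight $2^{-|J|-2}\binom M{|J|}^{-1}$.

Let $T$ be the merged map. Every weight of the first two kinds satisfies $\log(1/w)\le C\log M$.

*Proof of* (ii). At noise level two, the identity has risk $4d$. The projection indexed by $J$ has risk at most its squared bias plus $4|J|$. Since $\log\binom MD\le D\log(eM/D)$, inequality (4.2) follows.

*Proof of* (i). Let $\lambda\in H$ and $\delta=|F\lambda-f|$. If $\delta^2\ge4M$, the identity has risk at most $\delta^2$ at noise level two, and (4.1) follows. Assume therefore that $\delta<2\sqrt M$.

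Write $\lambda=\bar\lambda\mathbf 1+\mu$, where the coordinates of $\mu$ sum to zero. By Lemma B.5 there are $k$ and $a\ge0$ such that

$$\Pi(\mu)\subset a\Pi_k\subset64\,\Pi(\mu).$$

Since $H$ is symmetric and convex, $\bar\lambda\mathbf 1+\Pi(\mu)=\Pi(\lambda)\subset H$. Hence $F\lambda\in aF\Pi_k+V$, and $aF\Pi_k$ lies in a translate of $64FH$.

Take $\Delta=0$ if $\delta\le1$. Otherwise take the grid value with $\delta\le\Delta<2\delta$. By (A.1),

$$\rho_\Delta(aF\Pi_k;2)\le64^2\rho_\delta(FH).$$

Let $j\ge0$ be minimal with $\rho_\Delta(aF\Pi_k;2)\le2^j$. Then $2^j\le1+C\rho_\delta(FH)$ and $F\lambda\in K_{k,\Delta,j}+V$.

If $\delta>1$, Proposition A.1 gives

$$R_{T_{k,\Delta,j}}(f;2)\le\delta^2+C2^j.$$

If $\delta\le1$, the risk of $T_{k,0,j}$ at $F\lambda$ is at most $C2^j$. The square root of the risk of a 1-Lipschitz map is 2-Lipschitz in $f$, so the last display holds in this case too. Proposition A.2 now gives

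$$R_T(f)\le\delta^2+C\{\rho_\delta(FH)+\log M\},$$

which is (4.1). □

### A.6. Proof of Theorem 5.1

We work in $\mathbb R^n$ with unit noise and standard basis $e_1,\dots,e_n$. Choose an integer $B\ge16$ with $(\log B)/8\ge2C_0+1$. Put $a^2=(\log B)/2$, and choose an integer $A\ge4a+1$. Let

$$m=\Big\lfloor\frac{\log(M/2)}{2B\log A}\Big\rfloor,\qquad L=mB.$$

For large $M$ we have $m\ge c\log M$, with $c>0$ depending only on $C_0$. Also $L\le n$ and $\sum_{i\le L}A^{2i}\le M$.

For each $i\le L$, let $A^{2i}$ columns of $F$ be equal to $A^{-i}e_i$. Let the remaining columns be zero. For $j\le L$ and $J\subset\{1,\dots,L\}$, define the symmetric convex sets

$$H_j=\{\lambda:|\lambda|_\infty\le aA^{-j},\ |\lambda|_1\le aA^j\},\qquad H_J=\sum_{j\in J}H_j.$$

The set $FH_j$ contains $ae_j$. For $i\le L$, the $i$th coordinate of any of its elements is at most

$$A^{-i}\min(A^{2i}aA^{-j},\,aA^j)=aA^{-|i-j|}$$

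in absolute value. Hence $FH_J$ contains $a\sum_{j\in J}e_j$, and it lies in the box with half-sides $b_i=a\sum_{j\in J}A^{-|i-j|}$, $i\le L$.

*Upper bound on the regret.* Estimate $f_i$ by $Y_i$ for $i\in J$, by the projection $\hat f_i$ of $Y_i$ onto $[-b_i,b_i]$ for the other $i\le L$, and by zero for $i>L$. For $\theta_i\in[-b_i,b_i]$, the definition of the projection gives

$$\mathbb E(\hat f_i-f_i)^2-(\theta_i-f_i)^2\le2\,\mathbb EZ_i(\hat f_i-\theta_i)\le2b_i.$$

Therefore

$$\rho_\infty(FH_J)\le|J|+\frac{4a|J|}{A-1}\le2|J|.$$

*Lower bound on the risk.* Split $\{1,\dots,L\}$ into $m$ groups of size $B$. Form $J$ by choosing one index uniformly and independently in each group, and let $f=a\sum_{j\in J}e_j$.

In each group, the mutual information between the index and the data is at most $a^2/2=(\log B)/4$. By Fano's inequality, any guess of the index is wrong with probability at least $1/2$. The candidates are at mutual distance $a\sqrt2$, so the Bayes risk in each group is at least $a^2/4=(\log B)/8$.

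Thus every estimator has, for some $J$, risk at least $(2C_0+1)m\ge C_0\rho_\infty(FH_J)+m$. □

## APPENDIX B: TECHNICAL LEMMAS

**Lemma B.1.** *Let $\Gamma\subset\mathbb R^d$ be closed and convex, and let $\mathcal T$ be the class of proximal maps with values in $\Gamma$. Let $b$ be a real function on a nonempty set $\mathcal S\subset\mathbb R^d$. Suppose that for every finitely supported prior $\pi$ on $\mathcal S$, some $T\in\mathcal T$ satisfies $\int R_T\,d\pi\le\int b\,d\pi$. Then some $T\in\mathcal T$ satisfies $R_T\le b$ on $\mathcal S$.*

**Proof.** Fix a finite set $\mathcal S_0\subset\mathcal S$ and $\epsilon\in(0,1]$. The class $\mathcal T$ is convex, and the risk is convex in $T$. Hence the vectors that dominate $(R_T(f)-b(f))_{f\in\mathcal S_0}$ for some $T\in\mathcal T$ form a convex set. If this set did not contain $(\epsilon,\dots,\epsilon)$, a separating hyperplane would give a prior with $\int(R_T-b)\,d\pi\ge\epsilon$ for all $T$, a contradiction. So some $T$ satisfies $R_T\le b+\epsilon$ on $\mathcal S_0$.

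Fix $f_0\in\mathcal S$. By the Arzelà–Ascoli theorem, $\{T\in\mathcal T:R_T(f_0)\le b(f_0)+1\}$ is compact for locally uniform convergence. On this set each $R_T(f)$ is continuous in $T$, by dominated convergence. The finite intersection property concludes the proof. □

**Lemma B.2.** *Let $f$ follow a finitely supported prior $\pi$, and let $p$ be the density of $Y=f+Z$. There is a $C^1$ diffeomorphism $U$ of $\mathbb R^d$, with symmetric Jacobian $A$, such that*

$$U(Y)\sim\gamma,\qquad0\prec A\preceq I,\qquad p=g(U)\det A.$$

*The map $T^\pi=I-U$ is proximal and takes values in the convex hull of the support of $\pi$.*

**Proof.** Let $U$ be the Brenier map from $p$ to $\gamma$, which is the gradient of a convex function. We use two published facts.

- The Brenier map between smooth, everywhere positive densities on $\mathbb R^d$ is a smooth diffeomorphism [9].
- The Brenier map from $p$ to $\gamma$ is 1-Lipschitz if $-\nabla^2\log p\preceq I$; see [5] and [8, Theorem 1].

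Here $-\nabla^2\log p(y)=I-\operatorname{Cov}(f\mid Y=y)\preceq I$. This proves everything except the claim about the range.

Suppose that $\langle e,f\rangle\le b$ almost surely, and put $\xi=\langle e,T^\pi\rangle$. Let $\chi$ be smooth, bounded and nondecreasing, with bounded derivative, equal to zero on $(-\infty,b]$ and positive elsewhere. Consider the bounded vector field $\zeta=\chi(\xi)e$. Its divergence is $\chi'(\xi)\,e^\top(I-A)e$. The divergence of $\zeta\circ U^{-1}$ at the corresponding point is

$$\chi'(\xi)\,e^\top(A^{-1}-I)e\ge\chi'(\xi)\,e^\top(I-A)e\ge0.$$

Apply Gaussian integration by parts to $Z$ and to $U(Y)$. The second application is justified by cutting off and using monotone convergence, since the field is bounded and its divergence is nonnegative. We obtain $\mathbb E\langle U(Y),\zeta(Y)\rangle\ge\mathbb E\langle Z,\zeta(Y)\rangle$.

Since $Z-U(Y)=T^\pi(Y)-f$, it follows that

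$$\mathbb E\chi(\xi)(\xi-b)\le\mathbb E\chi(\xi)(\xi-\langle e,f\rangle)\le0.$$

Thus $\xi\le b$ almost everywhere, and everywhere by continuity. □

**Lemma B.3.** *If $0\prec A\preceq I$ and $0\preceq B\preceq I$, then*

$$\log\det\frac{A+B}2-\log\det A\ge\frac{\operatorname{tr}(B-A)}2-(\log2)\|I-B\|^2.$$

**Proof.** With $h(x)=x-1-\log x$, the claim reads

$$\operatorname{tr}h\big((A+B)/2\big)\le\operatorname{tr}h(A)+(\log2)\|I-B\|^2.$$

Let $a_i,b_i$ be the diagonal entries of $A,B$ in an orthonormal eigenbasis of $A+B$. Then $\sum_ih(a_i)\le\operatorname{tr}h(A)$ by Jensen's inequality, and $\sum_i(1-b_i)^2\le\|I-B\|^2$. So it suffices to consider scalars $a\in(0,1]$ and $b\in[0,1]$.

If $b\ge a$, the claim holds because $h$ decreases on $(0,1]$. Otherwise put $x=1-b/a\in(0,1]$. Both $x$ and $1-a$ are at most $1-b$, and so

$$h\Big(\frac{a+b}2\Big)-h(a)=-\frac{ax}2-\log\Big(1-\frac x2\Big)\le\frac{(1-a)x}2+\Big(\log2-\frac12\Big)x^2\le(\log2)(1-b)^2.\qquad\square$$

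**Lemma B.4.** *Let $K$ be a polytope with $\rho_\Delta(K)\le u$, where $u\ge1$. Let $V$ be a subspace of dimension at most one. Put $r=64\sqrt u$ and $\mathcal D=K-K+V$.*

(a) *Let $Z_1,Z_2$ be standard normal vectors, with arbitrary dependence, such that $w=Z_1-Z_2\in\mathcal D$ almost surely. Then $\mathbb E|w|^2\le Cr^2$.*

(b) *Let $(v,w)$ take finitely many values and be independent of $Z$, with $|v|\le\Delta$, $w\in\mathcal D$ and $|w|\le r$. Let $Z_1$ be any standard normal vector on the same space, and put $\omega^2=\mathbb E|v+Z-Z_1|^2$. Then $\mathbb E\langle v,w\rangle\le Cr(r+\omega)$.*

**Proof.** *Step 1: removing $V$.* We claim that there is a subspace $E$, of dimension at most two, such that every $w\in\mathcal D$ with $|w|\le r$ can be written as

$$w=2w_0+w_1,\qquad w_0\in K-K,\quad|w_0|\le r,\quad w_1\in E,\quad|w_1|\le3r.\tag{B.1}$$

This is clear if $V=\{0\}$. Otherwise let $e$ span $V$. Let $z_+$ maximize $\langle e,\cdot\rangle$ over the compact, centrally symmetric set $\{z\in K-K:\operatorname{dist}(z,V)\le r\}$. We can write $w=z+te$ with $z$ in this set. Then $\langle e,z\rangle=\alpha\langle e,z_+\rangle$ for some $|\alpha|\le1$. The vector $w_0=(z-\alpha z_+)/2$ lies in $K-K$, is orthogonal to $e$, and has norm at most $r$. Thus (B.1) holds with $E=\operatorname{span}(e,z_+)$. Let $P_E$ be the orthogonal projection onto $E$.

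*Step 2: a random center that carries little information.* Put $\epsilon=r/16$. Let $\mathcal P$ be a maximal $r$-separated subset of $K$, and let $\mathcal Q$ be a maximal $\epsilon$-separated subset. Let $N_0$ be the largest number of points of $\mathcal Q$ in a ball of radius $r$. Then $|\mathcal Q|\le N_0|\mathcal P|$.

Since $\rho_0(K)\le u$, some estimator has risk at most $2u$ on $K$. It identifies a point of $\mathcal Q$ with error probability at most $8u/\epsilon^2=1/2$. A prior on a ball of radius $r$ has mutual information at most $r^2/2$ with the data. Fano's inequality therefore gives

$$\log N_0\le r^2+2\log2\le2r^2.$$

Now let $w_0\in K-K$, with $|w_0|\le r$, be a function of a random element $\Omega$. Write $w_0=\theta-x$ with $\theta,x\in K$, choosing for $x$ the admissible point of least norm. Draw $z$ uniformly from $\mathcal P$, independently of everything else, and put

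$$y=(\theta+z)/2,\qquad y'=(x+z)/2.$$

These points lie in $K$, and $y-y'=w_0/2$. Let $c$ and $c'$ be points of $\mathcal Q$ nearest to $y$ and $y'$, respectively. Then $y$, $y'$ and $c$ are all within distance $r$ of $c'$. The vector $q=2(c-c')$ satisfies $|q|\le2r$ and $|q-w_0|\le r/4$.

Given $\Omega$, the possible values of $y'$ are $r/2$-separated, so $c'$ is uniform on $|\mathcal P|$ distinct points. Given $c'$, the point $c$ has at most $N_0$ possible values. Hence the mutual information satisfies

$$I\big(\Omega;(c,c')\big)\le\log|\mathcal Q|+\log N_0-\log|\mathcal P|\le4r^2.\tag{B.2}$$

*Step 3: proof of* (a). Take $\Omega=(Z_1,Z_2)$. When $|w|\ge r$, apply (B.1) to $rw/|w|$. Otherwise put $w_0=0$. On the event $|w|\ge r$,

$$r|w|=\langle w,2w_0+w_1\rangle\le2\langle w,q\rangle+r|w|/2+3r|P_Ew|.$$

So in all cases

$$|w|\le r+8|\langle w,q/(2r)\rangle|+6|P_Ew|.$$

We have $\mathbb E|P_Ew|^2\le8$. For a fixed vector $q_0$ of norm at most one, $\mathbb E\exp(\langle Z,q_0\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality and (B.2) thus give

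$$\mathbb E\langle Z_i,q/(2r)\rangle^2\le16r^2+2\log2,\qquad i=1,2.$$

This proves (a).

*Step 4: proof of* (b). Take $\Omega=(v,w)$ and apply (B.1) to $w$. By Jensen's inequality,

$$\mathbb E\langle v,w_1\rangle\le3r\,\mathbb E|P_E(v+Z)|\le3r(\omega+\sqrt2).$$

It remains to bound $\mathbb E\langle v,w_0\rangle$. Define

$$m(s)=\mathbb E\big|\mathbb E(v\mid c',\sqrt s\,v+Z)\big|^2,$$

which is nondecreasing in $s$. For $t\in(0,1/2]$, consider the prior $f=c'+tv$. It satisfies $\operatorname{dist}(f,K)\le\Delta$. Even if $c'$ is revealed, the Bayes risk is $t^2\mathbb E|v|^2-t^2m(t^2)$. On the other hand, since $y\in K$,

$$\operatorname{dist}^2(f,K)\le|f-y|^2\le t^2|v|^2-2t\langle v,y-c'\rangle+r^2.$$

It follows that $u\ge2t\,\mathbb E\langle v,y-c'\rangle-r^2-t^2m(t^2)$. The prior $c'-tv$, compared with $y'$, gives in the same way $u\ge-2t\,\mathbb E\langle v,y'-c'\rangle-r^2-t^2m(t^2)$. Adding the two inequalities, we get

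$$t\,\mathbb E\langle v,w_0\rangle\le2u+2r^2+2t^2m(t^2).\tag{B.3}$$

Let $Y_s=\sqrt s\,v+Z$, and write KL for the Kullback–Leibler divergence. By [12], the derivative in $s$ of $I(v;Y_s)$ is half the minimum mean squared error of estimating $v$ from $Y_s$. Applied conditionally on $c'$, this gives

$$\frac12\int_0^sm=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_s\mid c')\,\|\,\gamma\big)=\mathrm{KL}\big(\mathrm{law}(Y_s)\,\|\,\gamma\big)+I(c';Y_s).$$

The last term is at most $4r^2$, by (B.2) and data processing.

Let $Z'$ be an independent standard normal vector. Then $Y_s$ has the law of $\sqrt s(v+Z)+\sqrt{1-s}\,Z'$, while $\sqrt sZ_1+\sqrt{1-s}\,Z'$ has law $\gamma$. By joint convexity of the divergence, for $s\le1/2$,

$$\mathrm{KL}\big(\mathrm{law}(Y_s)\,\|\,\gamma\big)\le\frac{s\omega^2}{2(1-s)}\le s\omega^2.$$

Taking $s=2t^2$ and using the monotonicity of $m$, we obtain $t^2m(t^2)\le4t^2\omega^2+8r^2$. Then (B.3) gives $\mathbb E\langle v,w_0\rangle\le C(r^2/t+t\omega^2)$. The choice $t=\min(1/2,r/\omega)$ completes the proof. □

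**Lemma B.5.** *There are nonzero vectors $\mu_1,\dots,\mu_N$ in the hyperplane $\{\mu\in\mathbb R^M:\sum_i\mu^{(i)}=0\}$, with $\log N\le C\log M$, such that the polytopes $\Pi_k=\Pi(\mu_k)$ have the following property. For every $\mu$ in the hyperplane, there are $k$ and $a\ge0$ with $\Pi(\mu)\subset a\Pi_k\subset64\,\Pi(\mu)$.*

**Proof.** For $\mu=0$ take $a=0$. For $\mu\ne0$, let $s_i(\mu)$ be the sum of its $i$ largest coordinates. By Rado's theorem [14], $\Pi(\mu)\subset\Pi(\mu')$ if and only if $s_i(\mu)\le s_i(\mu')$ for all $i$.

The sequence $s_i$ is concave, vanishes at $0$ and $M$, and is positive in between. Hence

$$\frac{M-i'}{M-i}\le\frac{s_{i'}}{s_i}\le\frac{i'}i,\qquad0<i\le i'<M.$$

Define $i_1=1$ and $i_{l+1}=\min\{2i_l,\lfloor(M+i_l)/2\rfloor\}$ until $M-1$ is reached. This produces $L\le C\log M$ points, and $s_i/s_{i_l}\in[1/2,2]$ whenever $i_l\le i\le i_{l+1}$.

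Normalize $\mu$ so that $s_1(\mu)=1$, and call $(\lfloor\log_2s_{i_l}(\mu)\rfloor)_{l\le L}$ its profile. A profile starts at zero and has increments in $\{-1,0,1\}$, so there are at most $3^L$ profiles. Choose one normalized representative $\mu_k$ of each.

If $\mu$ has the same profile as $\mu_k$, then $s_i(\mu)/s_i(\mu_k)\in[1/8,8]$ for all $0<i<M$. Thus $\Pi(\mu)\subset8\Pi_k\subset64\,\Pi(\mu)$. The general case follows by scaling. □
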